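\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\title{\bf Randomized Gossip with History-Dependent Communication:\\
A Determinantal Threshold for Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Johansson and Johansson proved that midpoint gossip with independent link failures on a doubly connected digraph reaches almost sure consensus exactly when the success probabilities have a divergent sum. We study the problem without the connectivity and independence hypotheses. Given the whole past, each update need only have its nominal probability up to constant factors, plus an excess of at most $u_k$. Suppose that ratios of monomials of equal degree in the success probabilities and $u_k$ are eventually monotone. Then, on any digraph, all such processes reach consensus if and only if an explicit series, formed from principal minors of the nominal Laplacian, diverges for every bipartition of the nodes. The case $u_k\equiv0$ covers the original algorithm, and in the case $u_k\equiv1$ only lower bounds are assumed. For a common nonincreasing lower bound $P_k$ on a weakly connected graph with $n$ nodes, the threshold is $\sum_kP_k^{\lfloor n/2\rfloor}=\infty$. On doubly connected graphs the original criterion remains valid, with no monotonicity, whenever $u_k$ is at most proportional to the sum of the success probabilities.
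\end{abstract}

\section{Introduction}
In a gossip algorithm, randomly chosen pairs of nodes average their values \cite{boyd}. A lost message leaves one of the two nodes unchanged and makes the algorithm asymmetric \cite{fz}. Such losses are usually taken to be independent of the past. This is doubtful for channels with memory, and more so in social networks, where the willingness to accept an opinion depends on the opinion. It is therefore natural to ask which success probabilities guarantee agreement when only bounds on them are known.

Our starting point is the work of Shi, Johansson and Johansson \cite{sjj}. In their model the two messages of slot $k$ arrive with probabilities $P_k^+$ and $P_k^-$, independently of the past and of the selected pair. If the two directions are independent and the graph is doubly connected, they show that almost sure (a.s.) consensus is equivalent to $\sum_k(P_k^++P_k^-)=\infty$. If the two directions succeed or fail together, weak connectivity is enough. They also characterize exponential convergence in both cases.

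Later necessary and sufficient conditions mostly rest on a balance between influences. Consensus is decided by the total flow across cuts for cut-balanced deterministic systems \cite{ht} and for balanced, strongly aperiodic independent random matrices \cite{tn}. Balanced history-dependent processes are treated in \cite{tl}. Martin and Girard \cite{mg} let the imbalance of a deterministic system diverge. Their sufficient condition contains the exponent $\lfloor n/2\rfloor$, and they prove its necessity in an example with three agents. Shi, Anderson and Johansson \cite{saj} obtain the threshold $\sum_kP_k=\infty$ for arc-independent random graphs, and the sufficient condition $\sum_kP_k^{n-1}=\infty$ for monotone $P_k$ under a weaker form of independence. For a single Markov chain whose transition probabilities are powers of a vanishing parameter, series criteria with combinatorial exponents are classical in simulated annealing \cite{hajek,tsi,np}.

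This paper allows the update probabilities to depend on the whole history. They may differ from their nominal values by constant factors, and may exceed them by a further amount $u_k$, which we call the slack. Under a monotonicity assumption on ratios of the three sequences, we find necessary and sufficient conditions for guaranteed a.s.\ consensus and $\epsilon$-consensus on every digraph. At zero slack the criterion is the gossip counterpart of the annealing criteria. With positive slack it depends on the whole characteristic polynomials of the principal submatrices of the Laplacian, and the spectral gap no longer decides. We then remove the assumption on $P_k^-/P_k^+$ for doubly connected graphs, which recovers the criteria of \cite{sjj} in a much larger class of processes. Finally, we show that the exponent $\lfloor n/2\rfloor$ appears even when the pair selection is left untouched.

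Section 2 collects the tools we quote, and Section 3 defines the model. Section 4 contains the main theorems. Sections 5 and 6 treat arbitrary success probabilities and fixed pair selection, and Section 7 concludes.

\section{Preliminaries}
Throughout, $\V=\{1,\dots,n\}$ with $n\geq3$, and $S$ is a nonempty proper subset of $\V$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\osc(x)=\max_ix_i-\min_ix_i$.

\subsection{Directed Graphs}
A digraph is {\it quasi-strongly connected} if some node, called a center, has a path to every other node. It is {\it strongly connected} if every node is a center, and {\it weakly connected} if it is connected once directions are ignored. Reversing all arcs of $\G$ gives $\G^T$.

\subsection{Laplacians and Forests}
A {\it rate matrix} is a family $b=(b_{ij})_{i\ne j}$ of nonnegative numbers. Its Laplacian $L$ has off-diagonal entries $-b_{ij}$ and zero row sums. The {\it walk} with rates $b$ is the Markov chain with transition matrices $Q_t=e^{-tL}$. With $L[S]$ the principal submatrix on $S$, define $F_r(S)$ and $\pi_\delta(S)$ by
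\begin{equation}\label{Fdef}
\det(zI+L[S])=\sum_{r=0}^{|S|}F_r(S)z^r,\qquad
\pi_\delta(S)=\frac{\det L[S]}{\det(\delta I+L[S])}\quad(\delta>0).
\end{equation}
We use the following forms of the matrix-forest theorem \cite{chaiken,ca}.

\begin{lem}\label{forest}
(i) Declare $r$ nodes of $S$ to be roots, and give every other $i\in S$ a parent $g(i)\in\V\setminus\{i\}$ without creating a cycle. Then $F_r(S)$ is the sum of $\prod_ib_{ig(i)}$ over all such choices.

(ii) For any finite continuous-time chain, call a set of transitions a forest if it has no cycle and contains at most one transition out of each state. The states with none are its roots, and its weight is $\delta^{\#\mathrm{roots}}$ times the product of its rates. Started at $i$, the chain is at $j$ at an independent exponential time of rate $\delta$ with probability equal to the weight of the forests in which $i$ leads to the root $j$, divided by the weight of all forests.
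\end{lem}

Dmitriev and Dynkin \cite{dd} proved that every eigenvalue $z$ of an $n\times n$ stochastic matrix satisfies $\mathrm{Re}\,z+|\mathrm{Im}\,z|\tan(\pi/n)\leq1$. Applied to $I-tL$ with small $t>0$, this gives the next lemma.

\begin{lem}\label{sector}
Every nonzero eigenvalue $\lambda$ of $L$ satisfies $|\arg\lambda|\leq\pi/2-\pi/n$.
\end{lem}

\subsection{The Voter Model}
Let $c_{ij}:\V\to\V$ send $i$ to $j$ and fix the other nodes. For $x\in\mathbb{R}^n$, the vector $C_{ij}x=x\circ c_{ij}$ is $x$ with $x_i$ replaced by $x_j$. The {\it voter chain} with rates $b$ is the chain $f_t$ on maps $\V\to\V$ that starts at the identity and jumps from $f$ to $f\circ c_{ij}$ at rate $b_{ij}$. We denote by $\mu$ its law at an independent exponential time of rate $\delta$.

By the usual duality \cite[Chapter V]{liggett}, $f_t(\V)$ has the law of the set occupied at time $t$ by coalescing walks started from all nodes. Coalescing walks can be coupled to stay inside the set occupied by independent walks. Hence, for any map $h$, if the occupied set lies in $X$, then after a further time $t$
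\begin{equation}\label{coal}
\text{it lies in $h(X)$ with probability at least }\prod_{i\in X}Q_t(i,h(i)).
\end{equation}

\section{Problem Definition}
\subsection{The Nominal Process}
The nominal process is that of \cite{sjj}. Let $A=[a_{ij}]$ be a stochastic matrix, and let $a_\ast$ be its smallest positive entry. The {\it underlying graph} $\G_0$ has the arc $(j,i)$ when $a_{ij}>0$. In slot $k$ the pair $(i,j)$ is selected with probability $a_{ij}/n$. Node $i$ then receives $x_j(k)$ with probability $P_k^+$, and node $j$ receives $x_i(k)$ with probability $P_k^-$. We allow any joint law for these two events. A node that receives a value moves to the midpoint of that value and its own. Thus $i$ receives from $j\ne i$ with probability
\[
b_{ij}(k)=\frac{a_{ij}P_k^++a_{ji}P_k^-}{n}.
\]
Let $L_k$ be the Laplacian of $b(k)$, and put $s_k=P_k^++P_k^-$.

\subsection{Admissible Protocols}
A {\it protocol} assigns to each starting time $k_0$ and each initial state a process $x(k)$, $k\geq k_0$, adapted to a filtration $(\F_k)$. In each slot, either nothing happens, or one node receives from another, or two nodes receive from each other. Receivers move to the midpoint, and the events of slot $k$ belong to $\F_{k+1}$. Let $q_{ij}(k)$ be the conditional probability, given $\F_k$, that $i$ receives from $j$ in slot $k$.

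\begin{defn}
Fix $\kappa\geq2$ and a deterministic sequence $u_k\in[0,1]$. A protocol is admissible if, almost surely,
\begin{equation}\label{adm}
\kappa^{-1}b_{ij}(k)\leq q_{ij}(k)\leq\kappa b_{ij}(k)+u_k\qquad\text{for all $i\neq j$ and all $k\geq k_0$}.
\end{equation}
\end{defn}

The nominal process is always admissible. For $u_k\equiv1$, only the lower bounds in (\ref{adm}) remain. One may think of the slack as an opponent who controls an occasional step, as in the biased random walks of \cite{azar}. The following opponent will turn out to be the worst case.

\begin{defn}
In slot $k$, the $S$-polarizing protocol performs a nominal step with probability $1-u_k/2$. Otherwise it draws a node $i$ uniformly. If $i\in S$, then $i$ receives from a node of smallest value in $S$. If $i\in S^c$, then $i$ receives from a node of largest value in $S^c$. Nothing happens if the sender is $i$ itself.
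\end{defn}

This protocol is admissible because $\kappa\geq2$. It may use pairs that are not linked in $\G_0$, a point to which we return in Section 6.

\subsection{Problem}
Let $\HH(k)=\osc(x(k))$, which is nonincreasing in $k$.

\begin{defn}
A protocol achieves global a.s.\ consensus if $\HH(k)\to0$ a.s.\ for every $k_0$ and $x(k_0)$. It achieves $\epsilon$-consensus if, as $\epsilon\to0$,
\[
T_{\rm com}(\epsilon)=\sup_{k_0,\,x(k_0):\,\HH(k_0)>0}\inf\big\{k-k_0:\PP\big(\HH(k)\geq\epsilon\HH(k_0)\big)\leq\epsilon\big\}=O(\log\epsilon^{-1}).
\]
\end{defn}

We ask when all admissible protocols have these properties. Each of the following assumptions is used only where it is named.

\medskip
\noindent{\bf A1.} {\it (Weak Connectivity)} $\G_0$ is weakly connected.

\medskip
\noindent{\bf A2.} {\it (Double Connectivity)} $\G_0$ and $\G_0^T$ are quasi-strongly connected.

\medskip
\noindent{\bf A3.} {\it (Regularity)} Delete the idle slots, in which $P_k^+=P_k^-=u_k=0$. Then each of the three sequences is always zero or always positive, and the ratio of any two monomials of equal degree in the positive ones is eventually monotone.

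\begin{remark}
A3 holds for sequences $(k+2)^{-p}\log^{p'}(k+2)$, even after all three are multiplied by a common, arbitrarily irregular sequence. If $u_k\equiv0$ and $P_k^\pm>0$, it says that $P_k^-/P_k^+$ is eventually monotone. If $u_k\equiv0$ and $P_k^+=P_k^-$, it is no restriction.
\end{remark}

\section{Convergence on Arbitrary Graphs}
Let $F_{r,k}(S)$ be the coefficients in (\ref{Fdef}) for $L_k$, and define
\begin{equation}\label{gamma}
\gamma_k(S)=\frac{F_{0,k}(S)}{F_{1,k}(S)+u_kF_{2,k}(S)+\dots+u_k^{|S|-1}F_{|S|,k}(S)},
\end{equation}
with $\gamma_k(S)=0$ when the numerator vanishes. For $u_k>0$ this reads
\[
\gamma_k(S)=\frac{u_k\det L_k[S]}{\det(u_kI+L_k[S])-\det L_k[S]}.
\]
Put $\Gamma_k(S)=\gamma_k(S)+\gamma_k(S^c)$. Our main result is the following.

\begin{thm}\label{main}
Suppose A3 (Regularity) holds. All admissible protocols achieve global a.s.\ consensus if and only if
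\begin{equation}\label{crit}
\sum_{k=0}^\infty\Gamma_k(S)=\infty\qquad\text{for every nonempty proper }S\subset\V.
\end{equation}
Every admissible protocol satisfies
\begin{equation}\label{rate}
\E\HH(k)\leq C\,\HH(k_0)\exp\Big(-c\sum_{l=k_0}^{k-1}\min_S\Gamma_l(S)\Big),
\end{equation}
where $c$ depends only on $n$ and $\kappa$, and $C$ also on $A$ and the three sequences. If $u_k\equiv0$ and (\ref{crit}) fails, then no admissible protocol achieves global a.s.\ consensus.
\end{thm}

\begin{thm}\label{eps}
Suppose A3 (Regularity) holds. All admissible protocols achieve $\epsilon$-consensus if and only if there are $p_\ast>0$ and $T_\ast\geq1$ such that $\sum_{k=l}^{l+T_\ast-1}\Gamma_k(S)\geq p_\ast$ for all $l\geq0$ and all $S$. If $u_k\equiv0$ and this condition fails, then no admissible protocol achieves $\epsilon$-consensus.
\end{thm}

\begin{remark}\label{equal}
Assume A1, A3 and $P_k^+=P_k^-=P_k$. Then $F_{r,k}(S)\asymp P_k^{|S|-r}$ by Lemma \ref{forest}, so (\ref{crit}) becomes
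\[
\sum_{k:\,P_k>0}P_k\Big(\frac{P_k}{P_k+u_k}\Big)^{\lfloor n/2\rfloor-1}=\infty.
\]
For $u_k\equiv0$ this is the criterion of \cite[Theorem 1]{sjj}. For $u_k\equiv1$ it is $\sum_kP_k^{\lfloor n/2\rfloor}=\infty$, although all nonzero eigenvalues of $L_k$ are of order $P_k$.
\end{remark}

\begin{remark}
Here is an example without double connectivity. Attach $2d$ paths of $h$ nodes each to a central node, and direct all arcs from the tips towards the center. Let $P_k^+=1$ and $P_k^-=\eta_k>0$, and assume A3. Suppose $S$ contains $t$ tips, where $1\leq t<2d$, and let $h_1,\dots,h_t\leq h$ count the consecutive nodes of $S$ on their paths, starting at the tips. By Lemma \ref{forest}, $F_{r,k}(S)$ has the order of the elementary symmetric polynomial of degree $t-r$ in $\eta_k^{h_1},\dots,\eta_k^{h_t}$ for $r\leq t$, and it is bounded for $r>t$. If $S$ contains no tip, then $\gamma_k(S)\asymp1$. The decisive bipartition therefore has $d$ whole paths on each side, and (\ref{crit}) becomes
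\[
\sum_k\eta_k^h\Big(\frac{\eta_k^h}{\eta_k^h+u_k}\Big)^{d-1}=\infty.
\]
In particular, for monotone $\eta_k$ the nominal process achieves consensus exactly when $\sum_k\eta_k^h=\infty$.
\end{remark}

For an admissible protocol, $\E x(k)$ need not obey a linear recursion with prescribed coefficients. We work instead with Lyapunov functions obtained by controlling the voter chain. Subsection 4.1 constructs and estimates them, and Subsection 4.2 proves the theorems.

\subsection{Key Lemmas}
\subsubsection{Determinants and the Voter Chain}
In the next three lemmas the rates $b$ are arbitrary, and the constants depend only on $n$. The first proof uses the fact that a determinant is affine along rank-one perturbations, a device familiar from \cite{mss}.

\begin{lem}\label{upper}
If $b_{ij}=0$ for all $i\notin S$, then $\mu\{f:f(S)\subseteq S^c\}\leq C\pi_\delta(S)$.
\end{lem}
{\it Proof.} The map $f_t$ fixes $S^c$ pointwise. Let $\Phi_t$ be the matrix indexed by $S$ whose $ij$-entry is the indicator of $f_t(i)=j$. At rate $b_{ij}$ it jumps to $\Phi_t+N_{ij}\Phi_t$, where $N_{ij}=(C_{ij}-I)[S]$ has rank one and $\sum b_{ij}N_{ij}=-L[S]$.

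Fix $t$, and let $D_s(\Phi)=\det(I-e^{-(t-s)L[S]}\Phi)$. The difference $D_s(\Phi+N_{ij}\Phi)-D_s(\Phi)$ equals the derivative of $D_s$ at $\Phi$ in the direction $N_{ij}\Phi$. So the generator acts on $D_s$ as differentiation in the direction $-L[S]\Phi$, which cancels $\partial_sD_s$. Thus $\E D_s(\Phi_s)$ is constant in $s$, and
\[
\E\det(I-\Phi_t)=\det(I-e^{-tL[S]}).
\]
The determinant on the left is nonnegative because $\Phi_t$ is substochastic, and it equals one when $\Phi_t=0$. The eigenvalues $\lambda$ of $L[S]$ have nonnegative real parts. Therefore
\[
\PP(\Phi_t=0)\leq\prod_\lambda\min\{2,t|\lambda|\}\leq\prod_\lambda\frac{(2+\delta t)|\lambda|}{\delta+|\lambda|}\leq(2+\delta t)^n\pi_\delta(S).
\]
Integrating against $\delta e^{-\delta t}dt$ gives the claim. \hfill$\square$

\medskip
Let $\tau_j$ be the hitting time of $j$ by the walk, and put $w(i,j)=\E_ie^{-\tau_j}$. The strong Markov property gives $w(i,l)\geq w(i,j)w(j,l)$.

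\begin{lem}\label{anchor}
There are $\eta\in(0,1]$, depending only on $n$, and a map $\psi:\V\to\V$ with $\psi\circ\psi=\psi$ such that, for all $i,j$ and all $t\in[1,1+\eta]$,
\[
Q_t(i,\psi(i))\geq c,\qquad w(i,\psi(i))\geq c,\qquad Q_{1+\eta}(i,\psi(j))\geq c\,w(i,j).
\]
\end{lem}
{\it Proof.} Let $N=n!$, let $g(i)$ maximize $Q_{1/N}(i,\cdot)$, and let $\psi$ be the $N$th iterate of $g$. Then $\psi$ is idempotent and $Q_1(i,\psi(i))\geq n^{-N}$. This gives the second inequality.

For the first it suffices to show $\|Le^{-L}\|_\infty\leq C$, since this bounds the derivative of $Q_t$ for $t\geq1$. The matrix $R=(I+L)^{-1}$ is stochastic, and $Le^{-L}=\chi(R)$ with $\chi(z)=(z^{-1}-1)e^{1-1/z}$. By Lemma \ref{sector}, the eigenvalues $z_1,\dots,z_n$ of $R$ lie in the convex set $\{0<|z|\leq1,\ |\arg z|\leq\pi/2-\pi/n\}$. On this set $\chi$ and each of its derivatives are bounded. The divided differences in Newton's formula
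\[
\chi(R)=\sum_{r=1}^n\chi[z_1,\dots,z_r]\prod_{l<r}(R-z_lI)
\]
are therefore bounded, and each factor $R-z_lI$ has norm at most $2$.

The first inequality and the strong Markov property give $Q_{1+\eta}(i,\psi(j))\geq c\,\PP_i(\tau_j\leq\eta)$. Now $\E_ie^{-s\tau_j}$ is the ratio of the $ij$- and $jj$-entries of $(sI+L)^{-1}$. By Lemma \ref{forest}(ii), it is a ratio of polynomials in $s$ with nonnegative coefficients and degree at most $n$. Hence, for $M\geq1$,
\[
M^{-n}w(i,j)\leq\E_ie^{-M\tau_j}\leq\PP_i(\tau_j\leq\eta)+e^{-(M-1)\eta}w(i,j).
\]
Choosing $M$ with $e^{-(M-1)\eta}\leq M^{-n}/2$ proves the third inequality. \hfill$\square$

\begin{lem}\label{lower}
For every $U\subseteq\V$,
\[
\mu\{f:f(\V)\subseteq U\text{ or }f(\V)\subseteq U^c\}\geq c\min_S\max\{\pi_\delta(S),\pi_\delta(S^c)\}.
\]
\end{lem}
{\it Proof.} By rescaling time we may take $\delta=1$. Let $S=\psi^{-1}(U)$. If this set is empty or equals $\V$, then (\ref{coal}) with $h=\psi$ and $t\in[1,1+\eta]$ bounds the left side below by $c$, which suffices because $\pi_1\leq1$. Otherwise, by symmetry, it is enough to prove $\mu\{f(\V)\subseteq U^c\}\geq c\pi_1(S)$. Idempotence gives $B:=\psi(S)\subseteq S$ and $\psi(S^c)\subseteq S^c\cap U^c$.

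{\it Step 1: a forest on $S$.} Take a parent map $g$ of largest weight in the expansion of $F_0(S)$ in Lemma \ref{forest}(i). List $S$ as $i_1,\dots,i_m$ with parents before children, and put $S_l=\{i_l,\dots,i_m\}$. By Cramer's rule, the $i_li_l$-entry of $(I+L[S_l])^{-1}$ is
\[
G_l=\det(I+L[S_{l+1}])/\det(I+L[S_l]).
\]
The number $G_lb_{i_lg(i_l)}$ is the probability that the walk from $i_l$ first leaves $S_l$ by the jump $i_l\to g(i_l)$, and does so before an independent exponential time of rate one. It is thus at most $w(i_l,g(i_l))$. The product of the $G_l$ telescopes, as in the analysis of Wilson's algorithm \cite{wilson}, and we obtain
\[
\prod_{i\in S}w(i,g(i))\geq n^{-n}\pi_1(S).
\]

{\it Step 2: a forest on $B$.} Suppose $g:D\to D\cup S^c$ has no cycle, where $B\subseteq D\subseteq S$, and let $v\in D\setminus B$. Remove $v$ and redirect its children as follows. At most one child lies on the $g$-orbit of $\psi(v)$, starting point included, and this child gets the parent $g(v)$. Every other child gets the parent $\psi(v)$.

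The new orbit of $\psi(v)$ is the old one with $v$ omitted, so it reaches $S^c$. Every other orbit either follows its old course, omitting $v$, or joins that of $\psi(v)$. So there is still no cycle. Since $w(i,g(v))\geq w(i,v)w(v,g(v))$ and $w(i,\psi(v))\geq c\,w(i,v)$, the product of the weights loses at most a constant factor. Repeating the operation yields $g:B\to B\cup S^c$ without cycles and with $\prod_{i\in B}w(i,g(i))\geq c\pi_1(S)$.

{\it Step 3: moving the walks.} Apply (\ref{coal}) in rounds of length $1+\eta$. In the first round take $h=\psi$, which confines the walks to $B\cup\psi(S^c)$. Then use one round for each $i\in B$, children before parents, in which $h$ sends $i$ to $\psi(g(i))$ and fixes the rest of $\psi(\V)$. By Lemma \ref{anchor}, this round succeeds with probability at least $c\,w(i,g(i))$. Afterwards all walks are in $\psi(S^c)\subseteq U^c$. Add a last round with $h=\psi$ and any length in $[1,1+\eta]$. Thus $\PP(f_t(\V)\subseteq U^c)\geq c\pi_1(S)$ for all $t$ in a subinterval of $[0,2n+2]$ of length $\eta$. Integrating against $e^{-t}dt$ finishes the proof. \hfill$\square$

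\subsubsection{Lyapunov Functions}
Fix $\delta>0$ and rate matrices $\underline r\leq\overline r$. A {\it policy} $\sigma$ chooses, for each map $f$ and each pair $i\neq j$, either $\underline r_{ij}$ or $\overline r_{ij}$ as the rate of the jump $f\to f\circ c_{ij}$. There are finitely many policies. Let $\mu^\sigma$ be the law of the resulting chain, started at the identity, at an independent exponential time of rate $\delta$. For a real function $\varphi$ on $\mathbb{R}^n$ or on $[0,\infty)^n$, set
\begin{equation}\label{J}
J(x)=\max_\sigma\sum_f\mu^\sigma(f)\,\varphi(x\circ f).
\end{equation}

\begin{lem}\label{bell}
(i) If $\underline r\leq r\leq\overline r$, then $\sum_{i\neq j}r_{ij}\big(J(C_{ij}x)-J(x)\big)\leq\delta\big(J(x)-\varphi(x)\big)$.

(ii) For each $\kappa'\geq1$ there is $K\geq1$, depending only on $n$ and $\kappa'$, with the following property. If $b_{ij}/\kappa'\leq\underline r_{ij}\leq\overline r_{ij}\leq\kappa'b_{ij}+\delta$ for all $i\neq j$, then $\mu^\sigma\geq\mu/K$ for all $\sigma$. If moreover $\overline r\leq\kappa'b$, then also $\mu^\sigma\leq K\mu$.
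\end{lem}
{\it Proof.} (i) For fixed $x$, (\ref{J}) is a finite discounted Markov decision problem. Its optimal value $v_x(f)$ from the state $f$ is attained by a stationary deterministic policy, and is the unique solution of the Bellman equation \cite[Sections 6.2 and 11.5]{puterman}
\[
\delta v(f)=\delta\varphi(x\circ f)+\max_{\underline r\leq r\leq\overline r}\sum_{i\neq j}r_{ij}\big(v(f\circ c_{ij})-v(f)\big).
\]
The function $g\mapsto v_x(f\circ g)$ solves the equation belonging to $x\circ f$. Hence $v_x(f)=J(x\circ f)$, and the equation at the identity gives the claim.

(ii) Apply Lemma \ref{forest}(ii) on the $N=n^n$ maps, treating jumps with different labels $(i,j)$ as different transitions. The weight of a forest under $\sigma$ is at least $(\kappa')^{-N}$ times its weight under $b$. If $\overline r\leq\kappa'b$, it is also at most $(\kappa')^N$ times that weight, and both bounds follow.

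In general, bound each rate by $\kappa'b_{ij}+\delta$ and expand the products. Choosing the term $\delta$ amounts to deleting a transition and creating a root. Each forest arises in this way at most $(n^2+1)^N$ times. So the total weight under $\sigma$ is at most a constant times the total weight under $b$, which proves the lower bound. \hfill$\square$

\medskip
For the rest of this section we assume A3 and skip the idle slots, in which nothing moves and all $\gamma_k(S)$ vanish. Call a sequence {\it rational of degree $d$} if it is a quotient of two fixed homogeneous polynomials with nonnegative coefficients in the positive ones among $P_k^+,P_k^-,u_k$, the degree of the numerator exceeding that of the denominator by $d$. The zero sequence has every degree. The sequences $b_{ij}(k)$, $u_k$ and $\gamma_k(S)$ are rational of degree one, so each is always zero or always positive.

\begin{lem}\label{var}
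A bounded rational sequence of degree zero has finite total variation. In particular, if $\underline r_{ij}(k)$, $\overline r_{ij}(k)$ and $\delta_k>0$ are rational of degree one, then $\varepsilon_k=\sum_{\sigma,f}|\mu_{k+1}^\sigma(f)-\mu_k^\sigma(f)|$ is summable.
\end{lem}
{\it Proof.} By A3, ratios of monomials of equal degree have limits in $[0,\infty]$. So one monomial of the denominator dominates the others up to a constant. Divide numerator and denominator by it. The denominator is now bounded above and away from zero, so the numerator is bounded. All terms of both are then bounded and eventually monotone, which proves the first statement. The second follows because $\mu_k^\sigma(f)\in[0,1]$ is rational of degree zero by Lemma \ref{forest}(ii). \hfill$\square$

\subsection{Proofs}
\subsubsection{Proof of Theorem \ref{main}}
(Sufficiency.) If some $\Gamma_k(S)$ is identically zero, then (\ref{crit}) fails and (\ref{rate}) is trivial. Otherwise put
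\[
\Gamma_k=\Big(\sum_S\Gamma_k(S)^{-1}\Big)^{-1},\qquad\delta_k=u_k+\Gamma_k.
\]
Then $2^{-n}\min_S\Gamma_k(S)\leq\Gamma_k\leq\min_S\Gamma_k(S)$. The positive ratios $\Gamma_k/\Gamma_k(S)$ sum to one and converge by Lemma \ref{var}. Hence there is a set $S_\ast$ with
\begin{equation}\label{star}
\inf_k\Gamma_k/\Gamma_k(S_\ast)>0.
\end{equation}
In particular, (\ref{crit}) implies $\sum_k\Gamma_k=\infty$. Since $\HH(k)$ is nonincreasing, it remains to prove (\ref{rate}).

Fix $k$ and omit it from the notation for a moment. Every bipartition has a side $S$ with $\gamma(S)\geq\Gamma/2$. The Green matrix $G=L[S]^{-1}$ of that side satisfies
\[
0\leq G_{ij}\leq G_{jj}\leq\operatorname{tr}G=F_1/F_0\leq2/\Gamma.
\]
As $F_r/F_0$ is the sum of the principal minors of $G$ of order $r$, we get $F_r/F_0\leq C\Gamma^{-r}$. Using $\delta^{r-1}\leq2^n(u^{r-1}+\Gamma^{r-1})$, we find
\begin{equation}\label{pilow}
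\frac1{\pi_\delta(S)}=1+\delta\sum_{r\geq1}\frac{F_r}{F_0}\delta^{r-1}\leq1+2^n\delta\Big(\frac1{\gamma(S)}+\frac C\Gamma\Big)\leq\frac{C\delta}{\Gamma}.
\end{equation}

Define $J_k$ by (\ref{J}) with $\varphi=\osc$, $\delta=\delta_k$, $\underline r_{ij}=b_{ij}(k)/(2\kappa)$ and $\overline r_{ij}=\kappa b_{ij}(k)+u_k$. The number $\osc(x\circ f)$ is the measure of the set of levels $t$ for which $f(\V)$ meets both $\{i:x_i>t\}$ and its complement. So Lemma \ref{lower}, Lemma \ref{bell}(ii) and (\ref{pilow}) give
\begin{equation}\label{Jbound}
0\leq J_k(x)\leq(1-c\Gamma_k/\delta_k)\osc(x).
\end{equation}

A one-way update sends $x$ to $\frac12(x+C_{ij}x)$, and a two-way update sends it to $\frac12(C_{ij}x+C_{ji}x)$. The function $J_k$ is convex. With $x=x(k)$, Lemma \ref{bell}(i) and (\ref{Jbound}) therefore yield
\[
\E\big[J_k(x(k+1))\mid\F_k\big]-J_k(x)\leq\sum_{i\neq j}\frac{q_{ij}(k)}2\big(J_k(C_{ij}x)-J_k(x)\big)\leq-c\Gamma_k\HH(k).
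\]
Also $|J_{k+1}-J_k|\leq\varepsilon_k\osc$, where $\sum_k\varepsilon_k<\infty$ by Lemma \ref{var}. The variable $Y_k=\HH(k)+J_k(x(k))$ lies between $\HH(k)$ and $2\HH(k)$. Since $\HH(k+1)\leq\HH(k)$, it satisfies
\[
\E[Y_{k+1}\mid\F_k]\leq(1+\varepsilon_k-c\Gamma_k/2)\,Y_k\leq e^{\varepsilon_k-c\Gamma_k/2}\,Y_k.
\]
Iteration proves (\ref{rate}).

\medskip
\noindent(Necessity.) Fix $S$. Consider the $S$-polarizing protocol or, if $u_k\equiv0$, any admissible protocol. Call a step {\it ordinary} if it is not one of the added polarizing steps. Start at any time $k_0$ with the value $0$ on $S$ and the value $1$ on $S^c$. We show that
\begin{equation}\label{minbound}
\E\min_{i\in S}x_i(k)\leq\frac18+\sum_{l=k_0}^{k-1}\big(C\gamma_l(S)+\varepsilon_l\big)
\end{equation}
for a summable sequence $\varepsilon_l$ that does not depend on $k_0$. The same argument applies to $1-x$ and $S^c$. Hence, with another such sequence,
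\begin{equation}\label{lowbound}
\E\HH(k)\geq\frac34-\sum_{l=k_0}^{k-1}\big(C\Gamma_l(S)+\varepsilon_l\big).
\end{equation}
If $\sum_l\Gamma_l(S)<\infty$ and $k_0$ is large, the right side stays above $1/2$, and consensus fails with positive probability.

If $\gamma_k(S)\equiv0$, then $L_k[S]$ is singular, and some nonempty subset of $S$ never receives from outside itself in an ordinary step. Its values remain $0$, so (\ref{minbound}) holds. From now on let $\gamma_k=\gamma_k(S)>0$.

{\it Step 1: the potential.} Put $m=|S|$, $\omega=1-2^{-1/n}$ and $\kappa'=\kappa/\omega$, and take $K$ from Lemma \ref{bell}(ii). Set
\[
\alpha=\frac{\omega}{2nK^2},\qquad\delta_k=\alpha u_k+M\gamma_k,\qquad\varphi(y)=\prod_{i\in S}y_i^{1/m},
\]
where $M$ is a large constant. Let $b^S(k)$ be $b(k)$ with the rows outside $S$ set to zero, and let $\mu_k$ be the law of its voter chain at an exponential time of rate $\delta_k$. Define $J_k$ on $[0,\infty)^n$ by (\ref{J}) with $\underline r=b^S(k)/\kappa'$ and $\overline r=\kappa'b^S(k)$. It is nondecreasing in each coordinate. Since the geometric mean is superadditive,
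\begin{equation}\label{shift}
J_k(y+\Delta\one)\geq J_k(y)+\Delta\qquad(\Delta\geq0).
\end{equation}
Write $p_k=\mu_k\{f(S)\subseteq S^c\}$. As $\delta_k\geq\alpha u_k$, (\ref{Fdef}) and (\ref{gamma}) give $\pi_{\delta_k}(S)\leq\alpha^{-n}\gamma_k/\delta_k$. By Lemma \ref{upper}, we can choose $M$ so that
\begin{equation}\label{pk}
Kp_k\leq1/8,\qquad u_kp_k\leq C\gamma_k.
\end{equation}

Let $\beta_k=\max_{k_0\leq l\leq k}\min_{i\in S}x_i(l)$. Define $y(k)\in[0,1]^n$ by $y_i(k)=(x_i(k)-\beta_k)_+$ for $i\in S$ and $y_i(k)=1-\beta_k$ for $i\notin S$. Our potential is $\Psi_k=\beta_k+J_k(y(k))$. It is at least $\min_{i\in S}x_i(k)$, and $\Psi_{k_0}\leq Kp_{k_0}\leq1/8$.

Write $y=y(k)$, and let $y'$ be formed from $x(k+1)$ with the old level $\beta_k$. Then $\beta_{k+1}=\beta_k+\Delta$ and $y(k+1)=y'-\Delta\one$, where $\Delta=\min_{i\in S}y_i'$. By (\ref{shift}) and Lemma \ref{var},
\begin{equation}\label{Psi}
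\Psi_{k+1}-\Psi_k\leq J_k(y')-J_k(y)+\varepsilon_k.
\end{equation}

{\it Step 2: ordinary steps.} In the variables $z_i=y_i^{1/m}$, the function $J_k$ is a maximum of polynomials with nonnegative coefficients. It is therefore convex on every segment in $[0,\infty)^n$ that is parallel to a nonnegative vector. If $i\in S$ receives from $j$, then $y_i'\leq(y_i+y_j)/2$, so
\[
z_i'\leq\Big(\frac{z_i^m+z_j^m}2\Big)^{1/m}=(1-\theta_{ij})z_i+\theta_{ij}z_j.
\]
This defines $\theta_{ij}$, with $\theta_{ij}=1/2$ if $z_i=z_j$, and $\theta_{ij}+\theta_{ji}=1$. If $z_i<z_j$, the power mean and Minkowski inequalities give $1/2\leq\theta_{ij}\leq2^{-1/m}$. Hence $\omega\leq\theta_{ij}\leq1$ in all cases.

If $i$ is the only receiver in $S$, then $z'\leq(1-\theta_{ij})z+\theta_{ij}C_{ij}z$. If $i,j\in S$ receive from each other, then $z'\leq\theta_{ij}C_{ij}z+\theta_{ji}C_{ji}z$. The two segments involved are parallel to the unit vector $e_i$ and to $e_i+e_j$. Let $q_{ij}^{\circ}\in[b_{ij}(k)/\kappa,\kappa b_{ij}(k)]$ be the conditional probability that $i$ receives from $j$ in an ordinary step. By monotonicity, convexity and Lemma \ref{bell}(i), ordinary steps contribute at most
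\[
\sum_{i\in S}\sum_{j\neq i}q_{ij}^\circ\theta_{ij}\big(J_k(C_{ij}y)-J_k(y)\big)\leq\delta_kJ_k(y)
\]
to $\E[J_k(y')-J_k(y)\mid\F_k]$.

{\it Step 3: polarizing steps.} A polarizing step at $i\notin S$ gives $y'=y$. A polarizing step at $i\in S$ has probability $u_k/(2n)$ and gives $y_i'\leq y_i/2$. It multiplies $\varphi(y\circ f)$ by at most $1-\omega$ whenever $i\in f(S)$. By Lemma \ref{bell}(ii), the value of every policy, and hence $J_k$, decreases by at least
\[
\frac\omega K\sum_{f:\,i\in f(S)}\mu_k(f)\varphi(y\circ f).
\]
Summed over $i\in S$, these terms include every $f$ with $f(S)\not\subseteq S^c$. Their total is thus at least $(\omega/K)(J_k(y)/K-p_k)$. Together with Step 2, (\ref{pk}) and $J_k(y)\leq1$, this gives
\[
\E[J_k(y')-J_k(y)\mid\F_k]\leq(\delta_k-\alpha u_k)J_k(y)+\alpha Ku_kp_k\leq C\gamma_k.
\]
Summing (\ref{Psi}) proves (\ref{minbound}). \hfill$\square$

\subsubsection{Proof of Theorem \ref{eps}}
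(Sufficiency.) By (\ref{star}), the sum in (\ref{rate}) is at least a constant times $\lfloor(k-k_0)/T_\ast\rfloor$. Markov's inequality then gives $T_{\rm com}(\epsilon)=O(\log\epsilon^{-1})$.

\medskip
\noindent(Necessity.) If the condition fails, there is a set $S$ such that, for every $T$, the sums of $\Gamma_k(S)$ over windows of length $T$ have infimum zero. Passing to the end of a longer window shows that such windows occur arbitrarily late. By (\ref{lowbound}), for every $T$ there is a $k_0$ with $\HH(k_0)=1$ and $\E\HH(k_0+T)\geq1/2$. Then $\PP(\HH(k_0+T)\geq1/4)\geq1/3$, so $T_{\rm com}(\epsilon)=\infty$ for $\epsilon\leq1/4$. This holds for the $S$-polarizing protocol, and for all admissible protocols if $u_k\equiv0$. \hfill$\square$

\section{Convergence under Arbitrary Success Probabilities}
Under double connectivity, $P_k^-/P_k^+$ may behave arbitrarily. Only the size of $s_k$ relative to the slack has to be controlled.

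\begin{thm}\label{double}
Suppose A2 (Double Connectivity) holds and $s_k\asymp\rho_k(s_k+u_k)$ for a nonincreasing sequence $\rho_k\in(0,1]$. Let $m=\lfloor n/2\rfloor$ if $\G_0$ is strongly connected, and $m=n-1$ otherwise.
\begin{itemize}
\item[(i)] Every admissible protocol satisfies $\E\HH(k)\leq C\HH(k_0)\exp\big(-c\sum_{l=k_0}^{k-1}s_l\rho_l^{m-1}\big)$. In particular, it achieves global a.s.\ consensus if $\sum_ks_k\rho_k^{m-1}=\infty$.
\item[(ii)] If $\G_0$ is strongly connected and this series converges, then some admissible protocol does not achieve global a.s.\ consensus.
\end{itemize}
\end{thm}

\begin{remark}
If $u_k\leq Cs_k$, we may take $\rho_k\equiv1$. The probability of any update in a window is then at most a constant times the sum of $s_k$ over that window. So each admissible protocol achieves a.s.\ consensus if and only if $\sum_ks_k=\infty$. It achieves $\epsilon$-consensus if and only if the sums of $s_k$ over windows of some fixed length are bounded away from zero. For the nominal process with independent directions, these are the equivalences in \cite[Theorems 4 and 5]{sjj}.
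\end{remark}

\begin{remark}
The value $m=n-1$ cannot be lowered in general. Let $a_{11}=1$, let the other nodes form a strongly connected graph reachable from node $1$, and take $P_k^-\equiv0$. Then A2 holds and $\Gamma_k(\{1\})\asymp s_k\rho_k^{n-2}$. Under A3, Theorem \ref{main} shows that the condition in (i) is necessary.
\end{remark}

\subsection{Proof of Theorem \ref{double}}
(Sufficiency.) Put $v_k=s_k+u_k\leq3$. In slot $k$, the conditional probability of any update is at most $Cv_k$. Let $\G_k$ be $\G_0$ if $P_k^+\geq P_k^-$, and $\G_0^T$ otherwise. For each arc $(j,i)$ of $\G_k$ with $i\neq j$ we have $q_{ij}(k)\geq a_\ast s_k/(2n\kappa)\geq c\rho_kv_k$.

Starting at $k_0$, cut time into cells on which the sum of $v_k$ lies in $[1,4)$, and group them into blocks of $m$ cells. Consider one block, condition on the past, and normalize the state at its start to have minimum $0$ and maximum $1$. Let $\rho$ be the last value of $\rho_k$ in the block.

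We maintain disjoint sets $Z,O$ and a margin $\xi$ such that $x_i\geq\xi$ outside $Z$ and $x_i\leq1-\xi$ outside $O$. Initially $Z=\{i:x_i<1/2\}$, $O=Z^c$ and $\xi=1/2$. We halve $\xi$ in every slot with an update. While both sets are nonempty, one of them misses a center of $\G_k$, so some arc $(j,i)$ of $\G_k$ enters it. We fix such an arc before the slot. In the strongly connected case we choose it to enter the initially smaller set, with a tie broken once and for all. If $i$ receives from $j$, we record a {\it hit} and remove $i$ from its set. This preserves the inequalities. After at most $m$ hits one set is empty, and then $\HH\leq1-\xi$. At that moment we set the number of hits to $m$.

Let $X_r(k)$ be the expectation of $\xi$ times the indicator of at least $r$ hits by time $k$. One slot multiplies $\xi$ in conditional expectation by at least $1-\frac12\min\{1,Cv_k\}\geq e^{-Cv_k}$. Hence $X_0(k+1)\geq e^{-Cv_k}X_0(k)$ and, for $1\leq r\leq m$ and small enough $c$,
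\begin{align*}
X_r(k+1)&\geq e^{-Cv_k}X_r(k)+c\rho v_k\big(X_{r-1}(k)-X_r(k)\big)\\
&\geq e^{-C'v_k}X_r(k)+c\rho v_kX_{r-1}(k).
\end{align*}
So $X_r$ at the end of a cell is at least $c\rho$ times $X_{r-1}$ at its start. The block therefore multiplies $\E\HH$ by at most $1-c\rho^m$. By monotonicity, $\rho^m$ is at least a constant times the sum of $v_l\rho_l^m\asymp s_l\rho_l^{m-1}$ over the next block, complete or not. The sum over the first block is bounded, and (i) follows.

\medskip
\noindent(Necessity.) If $\sum_ks_k<\infty$, the nominal process started late makes no update with positive probability. Otherwise $\rho_k\to0$, and there is a constant $R$ with $s_k\leq R\rho_k\omega u_k/(2n)$ for large $k$, where $\omega=1-2^{-1/n}$. Run the $S$-polarizing protocol with $|S|=m$, started from $0$ on $S$ and $1$ on $S^c$. Define $\beta_k$, $y$, $z$ and $\Psi_k$ as in the proof of Theorem \ref{main}, but with
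\[
J_k(y)=\prod_{i\in S}(z_i+R\rho_k)=\sum_{r=0}^m(R\rho_k)^{m-r}E_r,
\]
where $E_r$ is the $r$th elementary symmetric polynomial in $(z_i)_{i\in S}$. This function is nonincreasing in $k$. It satisfies (\ref{shift}) because $E_m$ is the geometric mean and the other terms are monotone. Thus (\ref{Psi}) holds with $\varepsilon_k=0$.

A nominal update has probability at most $s_k$ and raises at most one coordinate. It therefore raises $E_r$ by at most $E_{r-1}$. Polarizing steps lower $E_r$, for $r\geq1$, by at least $\omega u_kE_r/(2n)$ in expectation. For large $k$,
\[
\E[\Psi_{k+1}-\Psi_k\mid\F_k]\leq\sum_{r=1}^m(R\rho_k)^{m-r}\Big(s_kE_{r-1}-\frac{\omega u_k}{2n}E_r\Big)\leq s_k(R\rho_k)^{m-1}.
\]
Since $\Psi_{k_0}=(R\rho_{k_0})^m$, a large $k_0$ gives $\E\min_{i\in S}x_i(k)\leq1/4$ for all $k$. The same argument applies to $1-x$ on $S^c$, which has at least $m$ nodes. Hence $\E\HH(k)\geq1/2$ for all $k$. \hfill$\square$

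\section{Convergence under the Nominal Pair Selection}
We finally keep the meetings of \cite{sjj} and let only the communication depend on the past. Call a protocol {\it $P$-reliable} if pairs are selected as in the nominal process, independently of the past, and each of the two messages of slot $k$ arrives with conditional probability at least $P_k$, given the past and the selected pair.

\begin{thm}\label{confined}
Suppose A1 (Weak Connectivity) holds and $P_k\in(0,1]$ is nonincreasing. Let $m=\lfloor n/2\rfloor$. If $\sum_kP_k^m=\infty$, every $P$-reliable protocol achieves global a.s.\ consensus. If $\sum_kP_k^m\log^{m-1}(k+2)<\infty$, some $P$-reliable protocol does not. In particular, for $P_k=(k+1)^{-p}$, consensus is guaranteed if and only if $p\leq1/\lfloor n/2\rfloor$.
\end{thm}

\subsection{Proof of Theorem \ref{confined}}
A $P$-reliable protocol is admissible for $P_k^\pm=P_k$ and $u_k\equiv1$, so the first claim follows from Remark \ref{equal}.

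For the second, declare each message of slot $k$ {\it forced} with probability $P_k$, independently of everything else. Cut time into blocks $t=2,3,\dots$ of $\lceil R\log t\rceil$ slots, and let $k_t$ be the first slot of block $t$. Before each block the protocol opens at most one arc $(j,i)$ of $\G_0\cup\G_0^T$. A message arrives if it is forced or if it goes from $j$ to $i$. Call the block {\it deficient} if an arc is open and its endpoints meet fewer than $2\log_2t$ times. For large $R$, Chernoff's inequality bounds the probability of this by $t^{-2}$.

Start at block $t_0\geq5$ with value $0$ on a set $Z$ of $m$ nodes and value $1$ on $O=Z^c$. We update these disjoint sets so that, at the start of block $t$, we have $x_i\leq\xi_t$ on $Z$ and $x_i\geq1-\xi_t$ on $O$, where $\xi_t=\sum_{t_0\leq l<t}l^{-2}\leq1/4$. Define the {\it level} as $\min\{|Z|,|O|,m\}$. An arc is opened only when the level lies between $1$ and $m-1$, according to the following rules, which A1 makes possible.
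\begin{itemize}
\item If $Z\cup O\neq\V$, open an arc from some $j\in Z\cup O$ to some $i\notin Z\cup O$.
\item Otherwise, open an arc from some $j$ in the smaller set to some $i$ in the larger set, and delete $i$ from its set. That set had at least $m+1$ nodes, so the level is unchanged.
\end{itemize}
During a block, delete from its set any node that receives a forced message from outside that set. If a block with an open arc has no forced message and is not deficient, then $|x_i-x_j|\leq t^{-2}$ at its end, and we add $i$ to the set of $j$. These rules preserve the inequalities. A slot with a forced message lowers the level by at most one, and nothing else lowers it. Any $2n$ consecutive nondeficient blocks without forced messages raise a positive level to $m$.

The probability that blocks $t,\dots,t+2nm$ contain $m$ slots with forced messages is at most $(CP_{k_t}\log t)^m$. By monotonicity, this is at most a constant times the sum of $P_k^m\log^{m-1}(k+2)$ over block $t-1$, so it is summable in $t$. For large $t_0$, with probability at least $1/2$ none of these events occurs for $t\geq t_0$ and no block is deficient. In that case the slots with forced messages form clusters of at most $m-1$ slots, separated by at least $2n$ blocks without forced messages. The level equals $m$ before each cluster and so never reaches zero. Thus $\HH(k)\geq1/2$ for all $k$. \hfill$\square$

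\section{Conclusions}
We have determined when bounds on conditional update probabilities guarantee consensus of midpoint gossip, on every digraph, for sequences satisfying A3. The table lists necessary and sufficient conditions for all admissible protocols to achieve a.s.\ consensus.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Graph & Sequences & Threshold\\
\hline
arbitrary & A3 & $\sum_k\Gamma_k(S)=\infty$ for all $S$\\
weakly connected & $P_k^\pm=P_k>0$ nonincreasing, $u_k\equiv1$ & $\sum_kP_k^{\lfloor n/2\rfloor}=\infty$\\
doubly connected & $u_k\leq Cs_k$ & $\sum_ks_k=\infty$\\
strongly connected & $s_k\asymp\rho_k(s_k+u_k)$, $\rho_k$ nonincreasing & $\sum_ks_k\rho_k^{\lfloor n/2\rfloor-1}=\infty$\\
\hline
\end{tabular}
\end{center}

The exponents have a simple meaning. A group that receives enough extra updates can restore its opinion from any one untouched member, so outside influence must reach the whole group within a short time.

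Three matters are not settled here. We give no criterion for general graphs when A3 fails. A logarithmic gap remains in Theorem \ref{confined}. Our constants also deteriorate quickly with $n$, and we do not claim to improve the numerical bounds on $T_{\rm com}(\epsilon)$ in \cite{sjj}.

\end{document}
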